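# Sensitivity Analysis with Cherry-Picked Controls: The Exactness of Robust Conformal Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

The Γ-value of Jin, Ren and Candès rests on a conformal p-value that is maximized over all admissible weights after the data are seen. A confounder acting independently on each unit cannot follow this maximization, and the procedure overcovers. We ask whether any confounder attains it. We let the selection of each control depend, within the usual bounds, on the outcomes of all units, including the one being tested. Weighted exchangeability then fails. Nevertheless, the worst-case miscoverage of the smoothed procedure *equals* its nominal level, for all bounds and every finite population with distinct scores. The procedure is admissible, and it is the only exact rule that discards the least conforming points first. We extend the equality to any order statistic of a group of units: the worst-case permutation p-value is exactly uniform against an investigator who picks controls after seeing the group. We also prove coverage for general likelihood ratio bounds when the calibration data depend on the test outcome.

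## 1 Introduction

Evidence about an individual treatment effect (ITE) comes from comparing one unit with others. Lei and Candès (2021) calibrated such comparisons by weighted conformal inference, assuming no unmeasured confounding. Jin, Ren and Candès (2021), JRC below, allowed a confounder that changes the odds of treatment by a factor of at most $\Gamma$. The conformal weights are then only known to lie in intervals, and Algorithm 1 of JRC uses the least favorable ones. The largest $\Gamma$ at which the evidence survives is the unit's Γ-value.

The least favorable weights switch from their lower to their upper bounds at the score of the test unit. Yet a confounder in the model of JRC is fixed in advance and knows nothing about that unit. The algorithm therefore seems to guard against more than its model contains. This paper identifies a model against which it is exactly calibrated.

### 1.1 Cherry-picked controls

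Suppose one patient, drawn at random from a pool, receives a treatment. An investigator then assembles controls from the rest of the pool, *having seen every outcome, including the patient's*. All we know is that each candidate is included with probability between $a$ and $b=\Lambda a$. If $h$ of the $n$ controls do at least as well as the patient, the method of JRC reports the p-value
$$
\frac{\Lambda(h+1)}{\Lambda(h+1)+n-h}.
$$
For $h=2$, $n=99$ and $\Lambda=3$, this is $0.085$ in place of the usual $0.03$.

The existing guarantee does not apply here, because the controls depend on the test outcome. We show that the p-value is still valid. Moreover, suppose the investigator includes better-off candidates with probability $a$ and worse-off candidates with probability $b$. After the usual smoothing, the p-value is then *exactly uniform* under the hypothesis of no effect, whatever the size of the pool. The same holds when the bounds vary with covariates, and when a group replaces the single patient.

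### 1.2 Problem setup

There are $N$ units $z_i=(x_i,y_i)$, where $x_i$ is a covariate and $y_i=Y_i(0)$ is the control outcome. The case of $Y(1)$ is symmetric. We set $S_i=1$ if unit $i$ is available as a control. In an observational study with treatments $T_i$, this means $S_i=1-T_i$.

The test index $J$ is uniform on $\{1,\dots,N\}$, and the calibration set is $\{i\ne J:S_i=1\}$. The units are fixed. This includes i.i.d. or exchangeable units with a designated test unit, by conditioning on the unordered population. A nonconformity score $V$ is fixed in advance, and $V_i=V(z_i)$.

We treat two inferential targets together by setting $D_i=1-\theta S_i$ with $\theta\in\{0,1\}$. The miscoverage of a prediction set $\hat C$ is
$$
\operatorname{err}(\hat C)=\mathbb P\big(y_J\notin \hat C(x_J)\mid D_J=1\big).
$$
The case $\theta=0$ is the ATE-type target of JRC and the setting of Section 1.1. The case $\theta=1$ is their ATT-type target, which they use for Γ-values. We write $t_+=\max(t,0)$ and $t_-=\max(-t,0)$.

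### 1.3 Sensitivity model

Fix functions $0<a(x)\le b(x)<1$, and let $a_i=a(x_i)$ and $b_i=b(x_i)$.

**Definition 1.1 (Shared selection).** A joint law of $(J,S)$, with $J$ uniform, is a *shared selection mechanism* if there is a random variable $U$, which determines $J$ and an ordering of the units, such that for every $i$,
$$
a_i\le \mathbb P\big(S_i=1\mid U,\ (S_{i'})_{i'\text{ preceding }i}\big)\le b_i .
$$

The confounder $U$ is common to all units. Each selection may depend on all outcomes, on which unit is tested, and on earlier selections.

Given a nominal propensity score $e(x)$ with odds $r=e/(1-e)$, we speak of *shared $\Gamma$-selection* when
$$
a=\frac1{1+\Gamma r},\qquad b=\frac1{1+r/\Gamma}.
$$
The marginal sensitivity model (Tan, 2006) used by JRC is a special case. There the units are independent and $e$ is the true propensity score. We require neither condition.

### 1.4 Related work

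Smoothed conformal p-values are exactly uniform under exchangeability (Vovk et al., 2005), and Tibshirani et al. (2019) introduced weights for a known covariate shift. JRC and Yin et al. (2021) independently proposed maximizing over bounded weights, as Aronow and Lee (2013) and Zhao et al. (2019) had done for means. Both papers prove coverage for independent units. The sharpness result of JRC is asymptotic and concerns their other, PAC-type, procedure. Yin et al. (2021) and Dorn and Guo (2023) reduce conservativeness by adding balancing constraints. Cauchois et al. (2024) and Ai and Ren (2024) treat $f$-divergence models, and Jonkers and Ziegel (2026) propagate boxes of weights through predictive systems.

Another line of work relaxes exchangeability. Fannjiang et al. (2022) and Prinster et al. (2024) handle dependence of known form. Barber et al. (2023) bound the loss from unknown dependence in total variation. Barber and Tibshirani (2025) unify these arguments by conditioning on information that includes the unordered data. In our model coverage can fail almost completely under that conditioning (Remark 2.3). Qiao et al. (2026) study online updates under adaptive logging, which is a different procedure and guarantee.

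Sequences of bits with bounded conditional bias are the sources of Santha and Vazirani (1986), and coupling them to independent bits is standard. Worst-case permutation p-values for two samples are due to Rosenbaum and Krieger (1990); see Rosenbaum (1995, 2002) for quantiles. Lee et al. (2024) study prediction for a batch of test points. To our knowledge, none of these works allows the controls to be selected in an unknown way in view of the test outcomes, or gives an exactness or uniqueness result in that setting.

### 1.5 Outline of the paper

- Section 2 proves exactness, admissibility and uniqueness for one test unit.
- Section 3 proves exactness for groups.
- Section 4 treats the general robust prediction problem.
- Section 5 draws the consequences for Γ-values.

The longer proofs are in Appendix A.

## 2 Exactness of robust weighted conformal inference

### 2.1 Warm up: the procedure as a p-value

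Take weight bounds $0<\ell\le u<\infty$, calibration points $(z_i)_{i\in\mathcal S}$ and a candidate $z_0=(x,y)$. For $\xi\in[0,1]$ define
$$
p^\xi=\max_{w_i\in[\ell_i,u_i],\ i\in\mathcal S\cup\{0\}}
\frac{\sum_{i\in\mathcal S}w_i\mathbf 1\{V_i\ge V_0\}+\xi w_0}{\sum_{i\in\mathcal S}w_i+w_0},
\qquad \hat C^\xi(x)=\{y:p^\xi>\alpha\},
\tag{1}
$$
where $\alpha\in(0,1)$. The set $\hat C^1$ is the output of Algorithm 1 of JRC. From now on $\xi$ is an independent uniform variable. Since $\hat C^\xi\subseteq\hat C^1$, every coverage guarantee below also holds for the original algorithm.

Define the *margin*
$$
d=\alpha\sum_{i\in\mathcal S:\,V_i<V_0}\ell_i-(1-\alpha)\sum_{i\in\mathcal S:\,V_i\ge V_0}u_i,
\tag{2}
$$
and the functions
$$
g_0^+(d)=\min\{d_+/u_0,\,1-\alpha\},\qquad g_0^-(d)=\min\{d_-/\ell_0,\,\alpha\},\qquad g_0=g_0^+-g_0^- .
$$
The subscript names the test point. Note that $g_0$ is nondecreasing.

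**Lemma 2.1.** Given the data, $p^\xi\le\alpha$ with probability $\alpha+g_0(d)$.

*Proof.* Clearing the denominator in (1) shows that $p^\xi\le\alpha$ if and only if $\max\{\ell_0(\xi-\alpha),u_0(\xi-\alpha)\}\le d$. This is the event $\xi\le\alpha+d_+/u_0-d_-/\ell_0$. ∎

### 2.2 Theoretical guarantee

We use the bounds
$$
\ell=1/b-\theta,\qquad u=1/a-\theta .
\tag{3}
$$
Under shared $\Gamma$-selection, these agree with Table 1 of JRC up to a constant factor that cancels in (1).

For distinct scores, define the *comparison mechanism* as follows. Given $J$, the other units are selected independently, with
$$
\mathbb P(S_i=1\mid J)=\begin{cases}a_i,&V_i>V_J,\\ b_i,&V_i<V_J.\end{cases}
$$
Then $S_J=1$ with probability $a_J$ if the margin of $z_J$ is positive, and with probability $b_J$ otherwise. This last step is irrelevant when $\theta=0$.

**Theorem 2.2.** Fix any population, any bounds $a,b$, and $\theta\in\{0,1\}$.

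(a) Every shared selection mechanism has $\operatorname{err}(\hat C^\xi)\le\alpha$.

(b) If the scores are distinct, the comparison mechanism has $\operatorname{err}(\hat C^\xi)=\alpha$. For $\theta=0$, it makes the p-value of $z_J$ exactly uniform on $[0,1]$.

(c) Under the conditions of (b), $\operatorname{err}(\hat C^1)\ge\alpha-\max_i u_i\big/\sum_i(1-\theta b_i)$.

The proof moves the test position through the population in order of score. It tracks the smaller of the two sums in (2), which is zero at both ends. The expected increment at each unit is that unit's contribution to the excess miscoverage, so the contributions cancel.

**Remark 2.3.** The guarantee does not hold conditionally on the unordered sample. Take $\theta=0$ and constant $a<b$, and condition on all other units being selected. Under the comparison mechanism, the test unit has the $j$th largest score with probability proportional to $(a/b)^j$. It is missed whenever $j\le cN$, for a constant $c>0$. The conditional miscoverage therefore tends to one. Exactness comes from cancellation between different samples.

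**Remark 2.4.** Dependence alone can produce the worst case. Let the units be i.i.d., with a continuous score independent of $X$, and take $e\equiv1/2$ and $\theta=0$. Use the comparison mechanism, with a fair coin for $S_J$. Each other unit then has true propensity score $1/2$. It also satisfies the marginal $\Gamma$-selection condition of JRC, with the binary confounder $\mathbf 1\{V_i<V_J\}$.

### 2.3 Sharpness

A *rule* maps an unordered calibration set and a test covariate to a possibly randomized prediction set. Take any finite set of points with distinct scores, listed by decreasing score. For each point, record the probability that the rule misses it when calibrated on the others. We call the rule *ordered* if this vector always has the form
$$
(1,\dots,1,t,0,\dots,0),\qquad t\in[0,1].
$$
Split conformal inference is ordered for any weight function and any level, with or without smoothing.

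**Theorem 2.5.**

(a) *Admissibility.* Fix a population with distinct scores. Suppose a procedure always returns a subset of $\hat C^\xi$, and misses $y_J$ with strictly larger probability for some value of $(J,S)$ with $D_J=1$. Then its miscoverage exceeds $\alpha$ under the comparison mechanism.

(b) *Uniqueness.* The rule $\hat C^\xi$ is ordered. Suppose another ordered rule has supremum miscoverage, over shared selection mechanisms, equal to $\alpha$ on every finite population with distinct scores. Then it has the same miss probabilities as $\hat C^\xi$ on all data with distinct scores.

Part (b) characterizes Algorithm 1 of JRC without reference to weights. Part (a) shows that further constraints in (1), such as balancing constraints, lose validity under shared selection as soon as they change a miss probability. It does not rule out procedures that are shorter on some samples and longer on others.

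### 2.4 Independent confounders

Call a mechanism *independent* if the $S_i$ are independent Bernoulli$(\pi_i)$ variables, independent of $J$, with $\pi_i\in[a_i,b_i]$. Conditionally on the unordered units and their confounders, the model of JRC is of this kind. The next result gives its overcoverage.

**Proposition 2.6.** Consider an independent mechanism and distinct scores. Let $w_j=1/\pi_j-\theta$, and let $d_j$ be the margin when $J=j$. Then
$$
\alpha-\operatorname{err}(\hat C^\xi)=
\frac{\sum_j\pi_j\big[(u_j-w_j)\,\mathbb E g_j^+(d_j)+(w_j-\ell_j)\,\mathbb E g_j^-(d_j)\big]}{\sum_j(1-\theta\pi_j)} .
\tag{4}
$$
If $\varepsilon\le a_i$ and $a_i+\varepsilon\le b_i\le1-\varepsilon$ for all $i$ and some $\varepsilon>0$, then (4) is at least $cN^{-1/2}$ for $N\ge N_0$. The constants $c>0$ and $N_0$ depend only on $\alpha$ and $\varepsilon$.

Thus the worst case in Theorem 2.2 is not a mixture of independent mechanisms. The gap is of larger order than the $O(1/N)$ effect of smoothing.

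## 3 Exact inference for groups

### 3.1 The procedure

Now a uniformly random group $\mathcal J$ of $m$ units is treated. Controls are picked from the remaining units, as in a single-arm trial with external controls. Definition 1.1 applies to these remaining units, with $U$ determining $\mathcal J$. We take $\ell=1/b$ and $u=1/a$, and assume distinct scores.

Fix $1\le k\le m$. For a set $I$ of $m$ units, let $\tau(I)$ be its $k$th largest score. Given weights $w$ on the group and the selected controls, let $\mathbb P_w$ draw an $m$-subset $I$ of these units with probability proportional to $\prod_{i\in I}w_i$. Define
$$
p^\xi=\max_{w_i\in[\ell_i,u_i]}\Big\{\mathbb P_w\big(\tau(I)>\tau(\mathcal J)\big)+\xi\,\mathbb P_w\big(\tau(I)=\tau(\mathcal J)\big)\Big\}.
\tag{5}
$$
For $m=1$ this is (1). For constant bounds and $\xi=1$, it is a tail of Fisher's noncentral hypergeometric law with odds ratio $b/a$, familiar from Rosenbaum (2002).

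### 3.2 Theoretical guarantee

**Theorem 3.1.** Evaluate (5) at the true control outcomes. For every shared selection mechanism and every $\alpha$,
$$
\mathbb P(p^\xi\le\alpha)\le\alpha .
$$
Suppose that, given $\mathcal J$, controls are selected independently, with probability $a_i$ if $V_i>\tau(\mathcal J)$ and $b_i$ otherwise. Then $p^\xi$ is exactly uniform on $[0,1]$.

To use the theorem, let $\hat t$ be the supremum of $\tau(\mathcal J)$ over all candidate vectors of control outcomes for which $p^\xi>\alpha$. With probability at least $1-\alpha$, at most $k-1$ members have $V(x_i,Y_i(0))>\hat t$.

Suppose $V$ is nondecreasing in $y$, and we report every member with $V(x_i,Y_i(1))>\hat t$. On the same event, all but at most $k-1$ of the reported members have positive ITEs. For $k=1$, this controls the familywise error rate across the group.

## 4 Robust prediction with dependent calibration data

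JRC also study a general problem in which the test law has a bounded likelihood ratio with respect to the calibration law. The sample size is fixed there, and no pool of unselected units is given, so the coupling behind Theorem 2.2 is unavailable. The guarantee still survives dependence on the test point.

Let $Z_0\sim Q$ be the test point. Each of $Z_1,\dots,Z_n$ is either a calibration point or a blank, which the procedure ignores. Blanks need not occur. In this section $a$, $b$, $\ell$ and $u$ may depend on both $x$ and $y$, and (3) is not assumed.

**Theorem 4.1.** Let $0\le a\le b<\infty$ be fixed functions. Suppose that, given $Z_0,\dots,Z_{i-1}$, the non-blank part of the law of $Z_i$ has a $Q$-density between $a$ and $b$, for each $i$. Then the p-value (1) of $Z_0$, computed with any fixed $0<\ell\le u<\infty$, satisfies $\mathbb P(p^\xi\le\alpha)\le\alpha+\Delta$, where
$$
\Delta=(1-\alpha)\,\mathbb E_Q(1-au)_++\alpha\,\mathbb E_Q(b\ell-1)_+ .
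$$
In particular, $\Delta=0$ if $a=1/u$ and $b=1/\ell$.

The bound is also informative for i.i.d. calibration data from a law $P$ with $w=dQ/dP>0$. Taking $a=b=1/w$ gives
$$
\Delta=(1-\alpha)\,\mathbb E_P(w-u)_++\alpha\,\mathbb E_P(\ell-w)_+ .
$$
This has neither the factor $\|1/\ell\|_q$ nor the $1/n$ term of the bound in Section 2.3 of JRC. If $\ell=u$ has mean one under $P$, it is the bound $\frac12\mathbb E_P|u-w|$ of Lei and Candès (2021).

## 5 Sensitivity analysis of ITEs

### 5.1 Exactness of the Γ-value

Take $\theta=1$, and let $V$ be nondecreasing in $y$. Write $p^\xi_\Gamma$ for (1) with $\ell=r/\Gamma$ and $u=\Gamma r$, evaluated at the observed pair $(x_J,Y_J(1))$. The smoothed Γ-value is
$$
\hat\Gamma=\sup\{\Gamma\ge1:p^\xi_\Gamma\le\alpha\},\qquad \sup\varnothing=1 .
$$
Setting $\xi=1$ gives the Γ-value of JRC for a positive ITE.

**Corollary 5.1.** Under shared $\Gamma$-selection,
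$$
\mathbb P\big(Y_J(1)\le Y_J(0),\ \hat\Gamma>\Gamma\ \big|\ T_J=1\big)\le\alpha .
\tag{6}
$$
Equality holds for the comparison mechanism when all ITEs are zero and the scores are distinct.

If a statistic $\hat\Gamma'\ge\hat\Gamma$ satisfies (6) for every $\Gamma$, population and mechanism, then $\hat\Gamma'=\hat\Gamma$ almost surely on every dataset with distinct observed scores.

### 5.2 The scale of the Γ-value

Multiplying $r$ by a constant leaves $p^\xi_\Gamma$ unchanged. Hence (6) holds whenever the conditional odds of treatment lie in $[c\,r(x),\,c\,\Gamma^2r(x)]$ for an unknown constant $c$. This resembles Rosenbaum's model with parameter $\Gamma^2$, in which the odds of any two units with the same covariates differ by a factor of at most $\Gamma^2$. JRC state validity under that model with parameter $\Gamma$. The square is in fact available in their own setting.

**Proposition 5.2.** Let the units and their confounders be i.i.d., let $e$ be the true propensity score, and run the ATT-type procedure $\hat C^1$ at $\Gamma$. Under Rosenbaum's model with parameter $\Gamma^2$, its miscoverage is at most $\alpha$. Under the marginal sensitivity model with parameter $\Gamma$, it is also at most $\alpha\Gamma/\{\alpha+(1-\alpha)\Gamma^2\}$.

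For $\alpha=0.1$ and $\Gamma=2$, the last bound is about $0.054$. A reported Γ-value of $2$ can be read as $4$ on Rosenbaum's scale.

### 5.3 Training the score

Our results assume that the score is fixed before the test unit is drawn. The assumption cannot be dropped.

**Example 5.3.** Fix $\Gamma>1$ and $e\equiv1/2$, so that $a+b=1$. Let the units be i.i.d., with $X$ uniform on $K>\Gamma^2/(2\alpha)$ strata and $Y(0)$ an independent fair bit. Use $V(x,y)=|y-\hat\mu(x)|$, where $\hat\mu(x)$ is the mean of the training controls in stratum $x$.

Select training units in the test unit's stratum with probability $a$ if they share its outcome, and with probability $b$ otherwise. Use fair coins for all other units. As both folds grow, the test score tends to $b>1/2$, while the score of every other pair $(x,y)$ tends to $1/2$ or $a$. The limit of $p^1$ is therefore at most $\Gamma^2/(2K)<\alpha$, and the coverage tends to zero.

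## 6 Discussion

The maximization in robust conformal inference is exactly the correction needed for controls chosen in view of the test outcome. The finite-sample guarantee holds in this larger model with no change to the algorithm, and there the smoothed algorithm cannot be uniformly improved. By Example 5.3, the score should be specified in advance or trained on data beyond the reach of the shared confounder.

Theorem 3.1 uses a special feature of order statistics: adding a control moves the p-value in a direction that does not depend on the other controls. Sums and rank sums lack this feature. We do not know whether their worst-case permutation p-values remain valid under shared selection.

## References

Ai, J. and Ren, Z. (2024). Not all distributional shifts are equal: fine-grained robust conformal inference. arXiv:2402.13042.

Aronow, P. M. and Lee, D. K. K. (2013). Interval estimation of population means under unknown but bounded probabilities of sample selection. *Biometrika* 100.

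Barber, R. F., Candès, E. J., Ramdas, A. and Tibshirani, R. J. (2023). Conformal prediction beyond exchangeability. *Ann. Statist.* 51.

Barber, R. F. and Tibshirani, R. J. (2025). Unifying different theories of conformal prediction. arXiv:2504.02292.

Cauchois, M., Gupta, S., Ali, A. and Duchi, J. C. (2024). Robust validation: confident predictions even when distributions shift. *JASA* 119.

Dorn, J. and Guo, K. (2023). Sharp sensitivity analysis for inverse propensity weighting via quantile balancing. *JASA* 118.

Fannjiang, C., Bates, S., Angelopoulos, A. N., Listgarten, J. and Jordan, M. I. (2022). Conformal prediction under feedback covariate shift for biomolecular design. *PNAS* 119.

Jin, Y., Ren, Z. and Candès, E. J. (2021). Sensitivity analysis of individual treatment effects: a robust conformal inference approach. arXiv:2111.12161.

Jonkers, J. and Ziegel, J. (2026). Generalized conformal predictive systems under distributional shifts. arXiv:2606.11044.

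Lee, Y., Tchetgen Tchetgen, E. and Dobriban, E. (2024). Batch predictive inference. arXiv preprint.

Lei, L. and Candès, E. J. (2021). Conformal inference of counterfactuals and individual treatment effects. *JRSS-B* 83.

Prinster, D., Stanton, S., Liu, A. and Saria, S. (2024). Conformal validity guarantees exist for any data distribution (and how to find them). *ICML*.

Qiao, X., Lin, Y., Ji, K., Wang, X. and Yao, T. (2026). Counterfactual online conformal prediction under adaptive logging. arXiv:2609.30811.

Rosenbaum, P. R. (1995). Quantiles in nonrandom samples and observational studies. *JASA* 90.

Rosenbaum, P. R. (2002). *Observational Studies*, 2nd ed. Springer.

Rosenbaum, P. R. and Krieger, A. M. (1990). Sensitivity of two-sample permutation inferences in observational studies. *JASA* 85.

Santha, M. and Vazirani, U. V. (1986). Generating quasi-random sequences from semi-random sources. *J. Comput. Syst. Sci.* 33.

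Tan, Z. (2006). A distributional approach for causal inference using propensity scores. *JASA* 101.

Tibshirani, R. J., Barber, R. F., Candès, E. J. and Ramdas, A. (2019). Conformal prediction under covariate shift. *NeurIPS*.

Vovk, V., Gammerman, A. and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.

Yadlowsky, S., Namkoong, H., Basu, S., Duchi, J. and Tian, L. (2022). Bounds on the conditional and average treatment effect with unobserved confounding factors. *Ann. Statist.* 50.

Yin, M., Shi, C., Wang, Y. and Blei, D. M. (2021). Conformal sensitivity analysis for individual treatment effects. arXiv:2112.03493.

Zhao, Q., Small, D. S. and Bhattacharya, B. B. (2019). Sensitivity analysis for inverse probability weighting estimators via the percentile bootstrap. *JRSS-B* 81.

## A Technical proofs

In a finite population we label the units so that $V_1\ge\dots\ge V_N$. We use two elementary facts.

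First, let $\eta_i$ be i.i.d. uniform variables, independent of $U$. Any shared selection mechanism can be generated in its given order by comparing $\eta_i$ with the conditional selection probability of unit $i$. Then
$$
S_i^-:=\mathbf 1\{\eta_i\le a_i\}\ \le\ S_i\ \le\ S_i^+:=\mathbf 1\{\eta_i\le b_i\}.
\tag{7}
$$

Second, for $A,B,t\ge0$ and $d=B-A$,
$$
\begin{aligned}
\min(A+t,B)-\min(A,B)&=\min(t,d_+),\\
\min(A,B+t)-\min(A,B)&=\min(t,d_-).
\end{aligned}
\tag{8}
$$

### A.1 Proof of Theorem 2.2

Put
$$
A_j=(1-\alpha)\sum_{i\le j}u_iS_i^-,\qquad B_j=\alpha\sum_{i>j}\ell_iS_i^+,\qquad d_j=B_j-A_{j-1}.
$$
Applying (8) at $(A_{j-1},B_j)$ gives
$$
\min(A_j,B_j)-\min(A_{j-1},B_{j-1})=S_j^-u_j\,g_j^+(d_j)-S_j^+\ell_j\,g_j^-(d_j).
$$
Since $A_0=B_N=0$, summing over $j$ yields
$$
\sum_{j=1}^N\big[S_j^-u_j\,g_j^+(d_j)-S_j^+\ell_j\,g_j^-(d_j)\big]=0 .
\tag{9}
$$
The variable $d_j$ is independent of $\eta_j$. Also $a_ju_j=1-\theta a_j$ and $b_j\ell_j=1-\theta b_j$. Taking expectations in (9) therefore gives $\sum_j\rho_j=0$, where
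$$
\rho_j=(1-\theta a_j)\,\mathbb E g_j^+(d_j)-(1-\theta b_j)\,\mathbb E g_j^-(d_j).
$$

(a) On $\{J=j\}$, the actual margin $d$ is at most $d_j$, by (7). Ties only lower it. Hence
$$
D_j\,g_j(d)\le(1-\theta S_j^-)\,g_j^+(d_j)-(1-\theta S_j^+)\,g_j^-(d_j).
\tag{10}
$$
Given $J=j$, the right side has mean $\rho_j$. By Lemma 2.1,
$$
\big(\operatorname{err}(\hat C^\xi)-\alpha\big)\,\mathbb P(D_J=1)=\mathbb E[D_J\,g_J(d)]\le N^{-1}\sum_j\rho_j=0 .
$$

(b) On $\{J=j\}$, the comparison mechanism has $S_i=S_i^-$ for $i<j$ and $S_i=S_i^+$ for $i>j$. Thus $d=d_j$. It has $S_j=S_j^-$ if $d_j>0$, and $S_j=S_j^+$ otherwise. So (10) is an equality. For $\theta=0$, the law of the p-value does not involve $\alpha$, so the equality holds at every level.

(c) The set $\hat C^1$ misses exactly when $g_j(d_j)=1-\alpha$. The two procedures can thus have different miss probabilities only on
$$
E_j=\{-\alpha\ell_j<d_j<(1-\alpha)u_j\}.
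$$
If $j<j'$ and $S_j^-=S_{j'}^-=1$, then
$$
d_{j'}\le d_j-(1-\alpha)u_j-\alpha\ell_{j'} .
\tag{11}
$$
So $E_j$ holds for at most one $j$ with $S_j^-=1$. It follows that
$$
N\,\mathbb P(E_J,\,D_J=1)\le\sum_j(1-\theta a_j)\,\mathbb P(E_j)=\mathbb E\sum_ju_jS_j^-\mathbf 1_{E_j}\le\max_ju_j .
$$
Divide by $N\,\mathbb P(D_J=1)\ge\sum_j(1-\theta b_j)$. ∎

### A.2 Proof of Theorem 2.5

(a) Every value of $(J,S)$ has positive probability under the comparison mechanism. The claim follows from Theorem 2.2(b).

(b) Apply (11) with all units selected. If point $j$ is missed with probability less than one, then $d_j<(1-\alpha)u_j$. Every later point $j'$ then has $d_{j'}<-\alpha\ell_{j'}$ and is never missed. So $\hat C^\xi$ is ordered.

Let $\hat C'$ be the other rule. Suppose by induction that the two rules have the same miss probabilities on all configurations of fewer than $N$ points, counting the test point. This is vacuous for $N=1$.

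Take a population of size $N$ with distinct scores. Let $\varphi$ and $\psi$ be the leave-one-out miss vectors of $\hat C'$ and $\hat C^\xi$. For every mechanism,
$$
\operatorname{err}(\hat C')-\operatorname{err}(\hat C^\xi)=\sum_jq_j(\varphi_j-\psi_j),
$$
where
$$
q_j=\mathbb P\big(J=j,\ S_i=1\text{ for all }i\ne j\mid D_J=1\big)\ge\frac{1-\theta b_j}{N}\prod_{i\ne j}a_i>0 .
$$
Both vectors have the form $(1,\dots,1,t,0,\dots,0)$, so one dominates the other coordinatewise. Suppose they differ.

- If $\varphi\ge\psi$, the comparison mechanism gives $\operatorname{err}(\hat C')>\alpha$.
- If $\varphi\le\psi$, Theorem 2.2(a) and the uniform lower bound on $q_j$ give $\sup\operatorname{err}(\hat C')<\alpha$.

Both contradict the assumption, so $\varphi=\psi$. ∎

### A.3 Proof of Proposition 2.6

Identity (9) is algebraic, so it holds with $S^-=S^+=S$. Then $d_j$ is the actual margin, and it is independent of $S_j$. Taking expectations gives
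$$
\sum_j\pi_j\big[u_j\,\mathbb Eg_j^+(d_j)-\ell_j\,\mathbb Eg_j^-(d_j)\big]=0 .
$$
Lemma 2.1 and $1-\theta\pi_j=\pi_jw_j$ give
$$
\big(\operatorname{err}(\hat C^\xi)-\alpha\big)\sum_j(1-\theta\pi_j)=\sum_j\pi_jw_j\,\mathbb Eg_j(d_j).
$$
Subtracting the second equation from the first proves (4).

Under the further assumptions, all weights lie in $[\varepsilon,1/\varepsilon]$ and $u_j-\ell_j\ge\varepsilon$. We have $\mathbb Ed_1\ge0\ge\mathbb Ed_N$, and consecutive means differ by at most $1/\varepsilon$. So at least $\lfloor\sqrt N\rfloor$ indices satisfy $|\mathbb Ed_j|\le\sqrt N/\varepsilon$.

Each $d_j$ is a sum of $N-1$ independent, uniformly bounded variables whose variances are bounded below. By the Berry–Esseen theorem, for these indices and large $N$, both $\mathbb P(d_j\ge1/\varepsilon)$ and $\mathbb P(d_j\le-1/\varepsilon)$ exceed some $c'(\alpha,\varepsilon)>0$. On the first event $g_j^+=1-\alpha$, and on the second $g_j^-=\alpha$.

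Each such index therefore contributes at least $\varepsilon^2c'\min(\alpha,1-\alpha)$ to the numerator of (4). The other terms are nonnegative, and the denominator is at most $N$. ∎

### A.4 Proof of Theorem 3.1

For nonnegative weights $v$, write $v^I=\prod_{i\in I}v_i$ and $e_h(v)=\sum_{|I|=h}v^I$, with $e_{-1}=0$. We need a standard monotonicity property.

**Lemma A.1.** Suppose $e_m(v)>0$, and draw an $m$-set $I$ with probability $v^I/e_m(v)$. For any set $H$ of units, $\mathbb P(|I\cap H|\ge k)$ is nondecreasing in $v_i$ for $i\in H$, and nonincreasing in $v_i$ for $i\notin H$.

*Proof.* The probability that $|I\cap H|=h$ is proportional to $e_h(v_H)\,e_{m-h}(v_{H^c})$. Fix $i\in H$ and put $f_h=e_h(v_{H\setminus\{i\}})$, so that $e_h(v_H)=f_h+v_if_{h-1}$. By Newton's inequalities, $(f_h)$ is log-concave, and it has no internal zeros. Thus, for $h<h'$ and $s<s'$,
$$
(f_{h'}+s'f_{h'-1})(f_h+sf_{h-1})-(f_h+s'f_{h-1})(f_{h'}+sf_{h'-1})
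=(s'-s)(f_hf_{h'-1}-f_{h-1}f_{h'})\ge0 .
$$
So $|I\cap H|$ increases with $v_i$ in the likelihood ratio order, and hence stochastically. For $i\notin H$, apply this to $H^c$. ∎

**Step 1: a sequence of polynomials.** For $0\le j\le N$, let
$$
G_j(v)=\sum_{|I|=m}\big(\alpha-\mathbf 1\{|I\cap\{1,\dots,j\}|\ge k\}\big)\,v^I .
$$
When $e_m(v)>0$, this equals $e_m(v)$ times $\alpha-\mathbb P_v(|I\cap\{1,\dots,j\}|\ge k)$.

Let $v^{(j)}_i=u_iS_i^-$ for $i\le j$, and $v^{(j)}_i=\ell_iS_i^+$ for $i>j$. These coordinates are independent with mean one. Put $\Psi_j=\mathbb E\,G_j(v^{(j)})_+$. Then
$$
\Psi_0=\alpha\binom Nm,\qquad \Psi_N=0 .
$$

Fix $j$. The vectors $v^{(j-1)}$ and $v^{(j)}$ share all coordinates except the $j$th. Call the shared coordinates $v$. As functions of the $j$th coordinate $s$,
$$
G_{j-1}=d+s\gamma,\qquad G_j=d+s(\gamma-c),
$$
where $d$, $\gamma$ and $c$ depend only on $v$. Here
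$$
c=\sum_{I\in\mathcal I_j}v^{I\setminus\{j\}},
$$
and $\mathcal I_j$ is the family of $m$-sets whose $k$th largest score is $V_j$.

If $d\ne0$, then $e_m(v)>0$ and Lemma A.1 applies. If $d>0$, it gives $d+s\gamma>0$ for all $s\ge0$. If $d<0$, it gives $d+s(\gamma-c)<0$ for all $s\ge0$. Hence
$$
d>0\ \Rightarrow\ \gamma\ge0,\qquad d<0\ \Rightarrow\ \gamma\le c .
\tag{12}
$$

**Step 2: the decrement.** Integrating over $\eta_j$, and using $b_j\ell_j=a_ju_j=1$, gives $\Psi_{j-1}-\Psi_j=\mathbb E L_j$, where
$$
L_j=(b_jd+\gamma)_+-b_jd_+-(a_jd+\gamma-c)_++a_jd_+ .
$$
By (12), $L_j$ equals $\min(\gamma+a_jd,c)$ if $d>0$, and $(\gamma+b_jd)_+$ if $d<0$. If $d=0$, it equals $\gamma_+-(\gamma-c)_+$. In all three cases,
$$
L_j=\min\big\{(\gamma+a_jd_+-b_jd_-)_+,\ c\big\}.
\tag{13}
$$

**Step 3: the rejection probability.** Condition on $\mathcal J=I$ with $I\in\mathcal I_j$. The expression maximized in (5) is a mixture of two probabilities from Lemma A.1. They have $H=\{1,\dots,j-1\}$ and $H=\{1,\dots,j\}$, with mixing weights $1-\xi$ and $\xi$. Unselected units carry weight zero.

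By the lemma, for each value of $w_j$ the maximum uses $u_i$ for $i<j$ and $\ell_i$ for $i>j$. By the lemma again and (7), the p-value can only decrease if, outside $I$, we replace $S_i$ by $S_i^-$ for $i<j$ and by $S_i^+$ for $i>j$. For the mechanism in the statement, this replacement changes nothing.

After the replacement, the weights other than $w_j$ have the law of $v$ conditioned on $v^{I\setminus\{j\}}>0$. In particular $c>0$. The p-value is at most $\alpha$ exactly when
$$
d+w_j(\gamma-\xi c)\ge0\quad\text{for all }w_j\in[\ell_j,u_j],
$$
that is, when $\xi c\le\gamma+a_jd_+-b_jd_-$. By (13), this has probability $L_j/c$ over $\xi$.

The variable $v^{I\setminus\{j\}}$ has mean one and a single nonzero value, so it is the density of the conditioned law. With $0/0=0$, we obtain
$$
\mathbb P(p^\xi\le\alpha\mid\mathcal J=I)\le\mathbb E\big[v^{I\setminus\{j\}}L_j/c\big].
$$
Summing over $I\in\mathcal I_j$ gives $\mathbb EL_j$, because $L_j=0$ when $c=0$. Summing over $j$ then gives
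$$
\binom Nm\,\mathbb P(p^\xi\le\alpha)\le\sum_j(\Psi_{j-1}-\Psi_j)=\alpha\binom Nm .
$$
Equality holds for the stated mechanism, which does not depend on $\alpha$. ∎

### A.5 Proof of Theorem 4.1

We may assume $n\ge1$ and $\mathbb E_Q[b\ell]<\infty$, as the claim is otherwise trivial. We may also assume that $V$ takes finitely many values. Indeed, clip $V$ to $[-M,M]$ and round it down to a multiple of $2^{-M}$. For each realization, all comparisons among the scores are unchanged once $M$ is large, and bounded convergence applies.

Let $C_1,\dots,C_K$ be the level sets of $V$ in decreasing order. Put $R_k=C_{k+1}\cup\dots\cup C_K$ for $0\le k\le K$. Define
$$
\zeta_k=-\alpha\ell\ \text{ on }R_k,\qquad \zeta_k=(1-\alpha)u\ \text{ on }C_1\cup\dots\cup C_k,\qquad \zeta_k(\text{blank})=0 .
$$
If $Z_0\in C_k$, the margin is $d=-\sum_{i=1}^n\zeta_k(Z_i)$.

**Step 1: least favorable laws.** Let $\omega=1-\mathbb E_Qa\ge0$, and let $\kappa$ be the measure $(b-a)Q$. Off the blank, an admissible law is $aQ$ plus a measure that is at most $\kappa$ and has mass at most $\omega$. We place this free mass on the points of $R_k$ with the largest $\ell$. Formally, set
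$$
h_k(z)=\mathbf 1_{R_k}(z)\int_0^1\mathbf 1\Big\{\kappa\big(R_k\cap\{\ell>\ell(z)\}\big)+t\,\kappa\big(R_k\cap\{\ell=\ell(z)\}\big)<\omega\Big\}\,dt .
$$
These measures are finite because $\mathbb E_Q[b\ell]<\infty$. The randomized probability integral transform gives
$$
\int_{\{\ell\ge s\}}h_k\,d\kappa=\min\big\{\omega,\ \kappa(R_k\cap\{\ell\ge s\})\big\},\qquad s>0 .
\tag{14}
$$
Since $R_k\subseteq R_{k-1}$, we also have $h_k\ge h_{k-1}$ on $R_k$.

Let $\mu_k=aQ+h_k\kappa$, with any remaining mass on the blank. Let $\nu_k$ be the law of $\zeta_k$ under $\mu_k$. For every admissible law $P$:

- If $s<0$, then $P(\zeta_k\le s)\le\mu_k(\zeta_k\le s)$, by (14).
- If $s\ge0$, then $P(\zeta_k>s)\ge\mu_k(\zeta_k>s)$, since $\mu_k=aQ$ on that event.

So the law of $\zeta_k$ under $P$ stochastically dominates $\nu_k$. It also dominates $\nu_{k-1}$, because $\zeta_k\ge\zeta_{k-1}$.

For $0\le j\le n$, let $-d_{k,j}$ be a sum of $n$ independent variables, of which $j$ have law $\nu_k$ and the others have law $\nu_{k-1}$. Successive conditioning shows that, given $Z_0=z\in C_k$, the margin $d$ is stochastically at most $d_{k,j}$.

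**Step 2: changing one variable at a time.** Take $n+1$ independent variables, of which $j$ have law $\nu_k$ and the others have law $\nu_{k-1}$. Let $A$ and $B$ be the sums of their positive and negative parts, and put $F_{k,j}=\mathbb E\min(A,B)<\infty$. Then
$$
F_{1,0}=F_{K,n+1}=0,\qquad F_{k,n+1}=F_{k+1,0}.
$$

Passing from $F_{k,j}$ to $F_{k,j+1}$ changes the law of one variable. The other $n$ have $B-A$ distributed as $d':=d_{k,j}$. By (8), adjoining a value $\zeta$ to them raises $\min(A,B)$ by
$$
\min(\zeta_+,d'_+)+\min(\zeta_-,d'_-)\ge0 .
$$
Compare the integrals of this quantity under $(\mu_k,\zeta_k)$ and $(\mu_{k-1},\zeta_{k-1})$.

- On $C_1\cup\dots\cup C_{k-1}$, they are equal.
- On $R_k$, the integrands are equal and $\mu_k\ge\mu_{k-1}$.
- On $C_k$, the integrands are $u\,g_z^+(d')$ and $\ell\,g_z^-(d')$, while $\mu_k=aQ$ and $\mu_{k-1}\le bQ$.

Let $\delta=(1-\alpha)(1-au)_++\alpha(b\ell-1)_+$. Since $0\le g^+\le1-\alpha$ and $0\le g^-\le\alpha$,
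$$
\begin{aligned}
F_{k,j+1}-F_{k,j}
&\ge\int_{C_k}\mathbb E\big[a(z)u(z)\,g_z^+(d_{k,j})-b(z)\ell(z)\,g_z^-(d_{k,j})\big]\,dQ(z)\\
&\ge\int_{C_k}\big[\mathbb E\,g_z(d_{k,j})-\delta(z)\big]\,dQ(z)\\
&\ge\mathbb E\big[\big(g_{Z_0}(d)-\delta(Z_0)\big)\mathbf 1\{Z_0\in C_k\}\big].
\end{aligned}
$$
The last line uses Step 1 and the monotonicity of $g_z$. Summing over $0\le j\le n$ and $1\le k\le K$ gives
$$
0\ge(n+1)\big(\mathbb E\,g_{Z_0}(d)-\Delta\big).
$$
Lemma 2.1 completes the proof. ∎

### A.6 Proof of Corollary 5.1

The p-value is nonincreasing in the candidate outcome, and it is continuous and nondecreasing in $\Gamma$. The event in (6) therefore implies that $\hat C^\xi$, run at $\Gamma$, misses $Y_J(0)$. Theorem 2.2(a) gives (6).

We have $\{p^\xi_\Gamma<\alpha\}\subseteq\{\hat\Gamma>\Gamma\}\subseteq\{p^\xi_\Gamma\le\alpha\}$. The outer events differ by a null set, because $p^\xi_\Gamma$ is strictly increasing in $\xi$. When all ITEs vanish, equality follows from Theorem 2.2(b).

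Finally, suppose $\hat\Gamma'>\hat\Gamma$ with positive probability on some dataset with distinct scores. Then $\hat\Gamma\le\Gamma<\hat\Gamma'$ with positive probability for some rational $\Gamma$. Complete the dataset to a population with zero ITEs. The comparison mechanism at $\Gamma$ produces this dataset with positive probability, so $\hat\Gamma'$ violates (6). ∎

### A.7 Proof of Proposition 5.2

The argument uses a concave envelope, as in Cauchois et al. (2024) and Ai and Ren (2024). Let $P$ and $Q$ be the laws of $(X,Y(0))$ among controls and among treated units.

Given $X=x$, the likelihood ratio of the confounder between these groups is proportional to its odds of treatment. Under Rosenbaum's model it therefore varies by a factor of at most $\Gamma^2$. The likelihood ratio of $Y(0)$ is a conditional average of it and obeys the same bound (see Yadlowsky et al., 2022). Hence, for every event $E$,
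$$
Q(E\mid x)\le H\big(P(E\mid x)\big),\qquad H(t)=\frac{\Gamma^2t}{1+(\Gamma^2-1)t}.
$$

Let $p_0$ be the unsmoothed weighted conformal p-value with weights $r$. Direct substitution in (1) gives $p^1=H(p_0)$. So a miss is the event $\{p_0\le t\}$, where $t=\alpha/\{\alpha+(1-\alpha)\Gamma^2\}$.

Let $\mathbb P_0$ draw the test point from $Q_X\times P_{Y\mid X}$. Its density with respect to $P$ is proportional to $r$, so $\mathbb P_0(p_0\le t)\le t$ (Tibshirani et al., 2019). Condition on the calibration data and the test covariate, and apply Jensen's inequality to the concave function $H$. This gives
$$
\mathbb P(p_0\le t)\le H\big(\mathbb P_0(p_0\le t)\big)\le H(t)=\alpha .
$$
Under the marginal sensitivity model, $Q(E\mid x)\le\Gamma P(E\mid x)$ (JRC, Section 3.1). The same conditioning gives the bound $\Gamma t$. ∎
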